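# Filtering a social media feed without changing its distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

One proposal for regulating algorithmic filtering asks that the filtered feed be statistically indistinguishable from a natural feed, such as the chronological timeline. Existing guarantees are approximate, and they are known to be cheap only under structural conditions on the platform's reward. We study *exact* indistinguishability for a platform that reorders content but never removes it. In our model, posts arrive i.i.d., rewards depend on i.i.d. contexts that the user does not observe, both laws are known, and the platform may start from a prepared backlog. Our main result covers every reward in $[0,1]$ that depends on a post through one of $k$ classes, each of probability at least $p_*$. Given any ranking with root-mean-square delay $D$, even one that sees the future, we construct an online ranking whose output has exactly the natural law. Its reward is lower by at most $\eta$, and its delay is $O\big((D+1/p_*)\log^3 k\,\log(k/\eta)\big)$. Thus, when $D\ge 1/p_*$, the distribution of every user decision can be preserved for a polylogarithmic factor in delay.

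## 1 Introduction

A platform that chooses what its users see also shapes what they believe and do. Cen and Shah [7] proposed to limit this influence by comparing the filtered feed with a *natural feed* to which the user has implicitly agreed. Their central question was whether users' decisions can be protected in this way with no loss of performance and no removal of content.

The answers so far are partial. The guarantees in [6, 7] are asymptotic and assume that the filtered feed is sampled from a given parametric family. Their low-cost results require rewards of a special form. There is also reason to expect a conflict. A ranking algorithm that holds posts back for a profitable moment usually creates patterns in the feed, and over a long horizon some learner will respond to those patterns.

This leaves three questions. (a) Can a platform rank content profitably while every learner, over every horizon, behaves as she would under the natural feed? (b) How does such a platform compare with an unregulated one? (c) What role does diversity play?

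**Ranking.** We consider platforms that eventually show every post and choose only when to show it. The value of a post depends on a context, such as current advertiser demand, that the user does not see. The regulation requires the displayed sequence to have exactly the law of the natural feed. The platform's resource is delay, since a larger backlog lets it match posts to contexts more closely.

**Contributions.** We assume that posts and contexts are i.i.d. with known laws and that the platform may prepare its initial backlog.

1. We describe a family of *balanced* rankings that meet the regulation exactly (Proposition 1). The family adapts a reversibility construction from queueing and smart metering.
2. We prove that balanced rankings compete with all rankings, including clairvoyant ones, for every bounded reward on finitely many content classes (Theorem 5). If the competitor's delay is at least the mean time between posts of the rarest class, the price is a polylogarithmic factor in delay. This is our main result. With finitely many contexts, one regulated ranking reproduces all class-level performance metrics of the competitor at once (Corollary 6).
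3. For arbitrary content we give a weaker bound that needs no classes (Proposition 4). For matching uniform feature vectors in dimension $d\ge2$, regulation does not change the optimal order of mismatch at a given backlog (Proposition 7).

Related work and proofs appear in the Appendix.

## 2 Problem statement

Fix one user and one platform. The *natural feed* $y_1,y_2,\dots$ is i.i.d. with law $P$ on a content space $\mathcal Z$. The *contexts* $x_1,x_2,\dots$ are i.i.d. with law $\mu$ on $\mathcal X$ and independent of the natural feed. Both spaces are standard Borel. Showing item $z$ at step $t$ earns $r(z,x_t)$, where $r:\mathcal Z\times\mathcal X\to[0,1]$ is measurable.

**Definition 1** (Ranking). A *ranking with backlog $w$* starts with $w$ archived items. At step $t$, the item $y_t$ arrives, and the ranking shows one of the $w+1$ items it holds. We call that item $z_t$. Almost surely, every item must eventually be shown. The ranking is *online* if its archive is independent of the posts and contexts and its choice at step $t$ uses only the archive, $y_1,\dots,y_t$, $x_1,\dots,x_t$ and private randomness.

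A ranking that is not online may depend on the entire future. If $y_t$ is shown at step $t+d_t$, we define the reward and delay of a ranking $\mathcal A$ by
$$
\mathrm{Rew}(\mathcal A)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\, r(z_t,x_t),\qquad
\mathrm{Del}(\mathcal A)^2=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\, d_t^2 .
$$

**Definition 2** (Regulator's objective). A ranking is *indistinguishable* if $z_1,z_2,\dots$ are i.i.d. with law $P$.

**Example.** Suppose that posts are about sports or travel with equal probability. The context is a fair coin that says which topic advertisers currently want, and a match earns $1$. The chronological ranking is indistinguishable and earns $1/2$. We will see an indistinguishable ranking that earns $1-1/(2w+2)$.

**Content classes.** Several results use a partition of $\mathcal Z$ into $k\ge2$ classes with probabilities $p=(p_1,\dots,p_k)$, where $p_*=\min_j p_j>0$. A reward is *class-based* if it depends on an item only through its class. Definition 2 always refers to the items themselves.

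**Our approach.** We fix an arbitrary unregulated ranking as a benchmark. We then ask how much delay an online, indistinguishable ranking needs to match its reward. Throughout, $C$ and $c_0$ denote positive absolute constants that may change from line to line.

## 3 Regulatory framework

This section gives a rule that leaves the platform wide discretion and guarantees indistinguishability.

### 3.1 Regulatory procedure

The platform chooses a symmetric probability density $\Phi$ on $\mathcal Z^w$ with respect to $P^w$. Let $N=w+1$. We call the $N$ items $b=(b_1,\dots,b_N)$ held at a given step the *slate*, and we write $b_{-i}$ for the slate without its $i$-th item.

> **Algorithm 1: $\Phi$-balanced ranking**
>
> Draw the archive from $\Phi\cdot P^w$. Then, for $t=1,2,\dots$:
>
> 1. Add $y_t$ to the backlog to form the slate $b$.
> 2. Set $\nu_b(i)=\Phi(b_{-i})\big/\sum_{l}\Phi(b_{-l})$.
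> 3. Find a coupling of $i\sim\nu_b$ and $x\sim\mu$ that maximizes $\mathbb E\,r(b_i,x)$.
> 4. Draw $i$ from this coupling given $x=x_t$, and show $b_i$.

When $\Phi$ and $r$ depend only on classes, there is also a *first-in, first-out (FIFO) version*. It selects a class by the same rule and shows the oldest item of that class.

### 3.2 Statistical guarantee of regulation

**Proposition 1.** *For every $\Phi$, Algorithm 1 is an online, indistinguishable ranking. The same holds for its FIFO version.*

To interpret this result, let the user's decisions be any measurable function of her feed and of side information independent of the platform's inputs and randomness. Then her decisions have the same joint law as under the natural feed. She may have unlimited memory, be sensitive to order, and follow any learning rule. In addition, the items she has seen by any time differ from those of the natural feed by at most $w$ replacements.

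## 4 Effect of regulation on the platform's choices

In this section, we show that:

- Preserving the natural proportions of content places a ceiling on reward, with or without regulation.
- A balanced ranking approaches this ceiling by making the composition of its backlog variable.

### 4.1 Attainable reward

For a distribution $\nu$ on $\mathcal Z$, let $V(\nu)$ be the supremum of $\mathbb E\,r(z,x)$ over couplings of $\nu$ and $\mu$. Regarding $\nu_b$ as a distribution on items, a balanced ranking earns $\mathbb E\,V(\nu_b)$ at every step.

**Proposition 2.** *Consider any filtering rule, including one that deletes or injects content, for which the average law of $z_1,\dots,z_T$ converges to $P$ in total variation. Its reward is at most $V(P)$. Every ranking is such a rule.*

**Definition 3.** The *shortfall* of a ranking is $\Lambda(\mathcal A)=V(P)-\mathrm{Rew}(\mathcal A)\ge0$.

Any reward above $V(P)$ comes from changing the mix of content, so no regulation that preserves the mix can allow it.

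### 4.2 Backlog diversity

Fix a partition into classes, and let $H=\{g\in\mathbb R^k:\sum_jp_jg_j=0\}$. We view vectors in $\mathbb R^k$ as functions of an item through its class. We view a distribution $\nu$ on classes as the linear functional $\nu(g)=\sum_j\nu_jg_j$ on $H$. This functional vanishes exactly when $\nu=p$.

Let $\Pi$ be a Lipschitz probability density on $\mathbf 1+H$ whose support is a compact set of positive vectors. Define
$$
\Phi(b_1,\dots,b_w)=\int\Pi(q)\prod_{i=1}^w q(b_i)\,dq. \tag{1}
$$
In words, the backlog is a sample from a randomly tilted natural law. Let $\mathbb Q$ be the law under which $q\sim\Pi$ and, given $q$, the items $b_1,\dots,b_N$ are i.i.d. from $q\cdot P$. Set
$$
m=\frac1N\sum_{i=1}^N\frac1{q(b_i)},\qquad U(g)=-\frac1N\,\partial_g\log\Pi(q)\quad(g\in H).
$$

**Lemma 3.** *Under (1), every nonnegative convex function $F$ of linear functionals on $H$ satisfies*
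$$
\mathbb E\,F(\nu_b)\le\mathbb E_{\mathbb Q}\big[m\,F(U/m)\big].
$$

The lemma controls the departure of $\nu_b$ from $p$ by the score of $\Pi$. The platform therefore benefits from a spread-out $\Pi$ with little Fisher information. Cen and Shah [7] also measure diversity by inverse Fisher information and find that it lowers the cost of regulation. Here the diversity is in the backlog, and the law of the displayed feed does not move.

**Example** (continued). With two topics, $V(\nu)=1-|\nu_1-\frac12|$. The choice $\Phi\equiv1$ has shortfall of order $w^{-1/2}$. Now let the number of sports posts in the backlog be uniform on $\{0,\dots,w\}$. The two topics then receive equal weight unless the slate contains only one of them, which has probability $1/(w+1)$. The shortfall is $1/(2w+2)$.

## 5 The cost of regulation

We now compare regulated and unregulated platforms. We show that:

- For arbitrary content, the loss in reward is at most the ratio of the two backlogs.
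- For class-based rewards, the loss decays exponentially in the extra delay.

### 5.1 Arbitrary content

**Proposition 4.** *Let $\mathcal A$ be any ranking with backlog $w_0$. For every reward, the balanced ranking with $\Phi\equiv1$ and backlog $w$ earns at least $\mathrm{Rew}(\mathcal A)-w_0/(w+1)$.*

This ranking needs no knowledge of $P$, because its archive is an ordinary stretch of the natural feed. However, the bound pays for accuracy $\eta$ with a factor $1/\eta$ in backlog. In the example, $\Phi\equiv1$ needs a backlog of order $w_0^2$ to match what is possible with $w_0$.

### 5.2 Class-based rewards

**Theorem 5.** *Let $r$ be a class-based reward with $k\ge2$ classes, each of probability at least $p_*$. Let $\mathcal A$ be any ranking, not necessarily online, with $\mathrm{Del}(\mathcal A)\le D<\infty$. For every $\eta\in(0,1]$, there is a FIFO balanced ranking $\mathcal A^*$ with*
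$$
\Lambda(\mathcal A^*)\le\tfrac12\max\{\Lambda(\mathcal A),\eta\}
$$
*whose backlog and delay are both at most*
$$
C\Big(D+\frac1{p_*}\Big)\log^3(2k)\,\log\frac{2k}{\eta}. \tag{2}
$$
*The backlog depends only on $D,k,p_*$ and $\eta$.*

Thus the regulated platform either outperforms the benchmark or comes within $\eta/2$ of the ceiling $V(P)$. No smoothness or margin condition on the reward is needed.

The proof has two parts. First, the existence of a good benchmark limits the covering numbers of the nearly optimal dual prices for the transport problem $V(P)$. Second, a Brunn–Minkowski argument turns these covering bounds into a density $\Pi$ whose score is small in all of those price directions simultaneously. Lemma 3 then bounds the shortfall.

A platform may track many metrics and be unable to state a single reward. The next result does not require one.

**Corollary 6.** *Fix a partition into $k\ge2$ classes as above, and let $\mathcal X$ be finite. Let $\mathcal A$ be any ranking with $\mathrm{Del}(\mathcal A)\le D$, and let $\gamma$ be a limit point of its time-averaged joint law of displayed class and context. For every $\eta\in(0,1]$, there is an online, indistinguishable ranking with delay at most (2) whose joint law of class and context is within $\eta$ of $\gamma$ in total variation at every step.*

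### 5.3 Feature vectors

For a specific geometry, one can choose $\Pi$ explicitly.

**Proposition 7.** *Let $P=\mu$ be uniform on $[0,1]^d$ and let $r(z,x)=1-\|z-x\|_\infty$. For every $w\ge2$, some balanced ranking with backlog $w$ has shortfall $O_d(w^{-1/d})$ if $d\ge2$, and $O(w^{-1}\log^{3/2}w)$ if $d=1$.*

Without regulation, this is the fully dynamic matching problem of Kanoria [11]. Its optimal online cost has order $w^{-1/d}$ for $d\ge2$ and $w^{-1}\log w$ for $d=1$ [11, 12]. At equal backlog, regulation therefore costs at most a constant factor in shortfall when $d\ge2$, and a factor $O(\sqrt{\log w})$ on the line. For comparison, $\Phi\equiv1$ gives order $\sqrt{\log w/w}$ in the plane [1] and $w^{-1/2}$ on the line.

## 6 Conclusion

In our model, a platform that already shows every post gives up little by also preserving the exact law of the feed. For class-based rewards and delays of at least $1/p_*$, a polylogarithmic increase in delay recovers its performance up to any inverse-polynomial error. We do not know whether the logarithms or the term $1/p_*$ in (2) are necessary. Removing the latter would be a step toward a version of Theorem 5 without classes.

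## Broader impact

These results concern influence that acts through the displayed sequence. They do not judge the natural feed, which may itself be harmful, and they do not model harm caused by seeing a post late. Algorithm 1 is a design rule for a cooperating or inspectable platform. We do not claim that a black-box audit can certify it.

## References

[1] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

[2] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[3] T. Bonald and A. Proutière. Insensitive bandwidth sharing in data networks. *Queueing Systems*, 44:69–100, 2003.

[4] P. J. Burke. The output of a queuing system. *Operations Research*, 4:699–704, 1956.

[5] C. Cachin. An information-theoretic model for steganography. In *Information Hiding*, 1998.

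[6] S. H. Cen, A. Mądry, and D. Shah. A user-driven framework for regulating and auditing social media. arXiv:2304.10525, 2023.

[7] S. H. Cen and D. Shah. Regulating algorithmic filtering on social media. Machine Learning for Economic Policy Workshop at NeurIPS, 2020. Later version: arXiv:2006.09647.

[8] C. Comte and P. Moyal. Admission control of quasi-reversible queueing systems: optimization and reinforcement learning. arXiv:2505.16353, 2025.

[9] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[10] W. Huleihel and Y. Refael. Mathematical framework for online social media auditing. arXiv:2209.05550, 2022.

[11] Y. Kanoria. Dynamic spatial matching. arXiv:2105.07329.

[12] Y. Kanoria. Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087, 2026.

[13] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] S. Li, A. Khisti, and A. Mahajan. Information-theoretic privacy for smart metering systems with a rechargeable battery. arXiv:1510.07170.

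[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

[17] D. Shah, N. S. Walton, and Y. Zhong. Optimal queue-size scaling in switched networks. arXiv:1110.4697.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Scope of the model

**Hidden contexts.** Some assumption of this kind is unavoidable. If the joint law of contexts and displayed items had to be natural, then the reward would be that of the natural feed.

**Unknown $\mu$.** Indistinguishability can be retained with samples of $\mu$ alone. Keep a pool of contexts, initially i.i.d. and independent of everything else. At each step, add $x_t$, use the pool's empirical law in place of $\mu$, and then discard a uniformly random member. Given the pool as a multiset, $x_t$ is uniform in it, so the selected index has law $\nu_b$ whatever that multiset is. The pool therefore stays independent of the backlog and the displayed feed, and the proof of Proposition 1 applies. Our reward bounds are stated for known $\mu$.

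**Computation.** Theorem 5 is an existence result. We make no claim about the running time of its construction.

## B Related work

**Regulation.** The natural feed, the cost of regulation and the link to diversity come from [7] and are developed in [6]. Huleihel and Refael [10] study the sample complexity of related audits. These works test whether a given filtered feed is close to a reference. We construct filters that match the reference exactly and compare them with all rankings. Requiring an exactly unchanged output law is also the definition of perfect security in steganography [5].

**Balance.** The mechanism behind Proposition 1 is classical. It underlies Burke's theorem [4], quasi-reversibility [13] and balanced allocations [3]. The closest construction is the structured battery policy of Li, Khisti and Mahajan [14], which turns i.i.d. demand into consumption with the same law. We add a coupling with the context and analyze the resulting reward. Balanced policies have been used to obtain optimal queue-size scaling in switched networks [17], and they can be strictly suboptimal in admission control [8]. To our knowledge, no comparison like Theorem 5, covering all class-based rewards and all competing policies, was known.

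**Matching and privacy.** Kanoria's lower bounds [11] also use fluctuations of arrivals over windows of time, as our Lemma 9 does. His policies are not constrained to preserve the output law. Lemma 10 constructs what is called pure differentially private noise for a convex sensitivity body. Nearly optimal noise of this kind was first obtained from volumes of projections [2, 9]. We give a short direct construction from covering numbers. The integration by parts in Lemma 3 is the one familiar from the van Trees inequality.

## C Proofs for Section 3

### C.1 Proposition 1

*Proof.* The kernels from $\mathcal X$ to $\{1,\dots,N\}$ with a given marginal form a weak\*-compact set on which the reward is continuous. An optimal kernel therefore exists, and we fix a measurable selection.

Suppose that before step $t$ the backlog, listed in random order, has density $\Phi$ and is independent of $z_1,\dots,z_{t-1}$. After $y_t$ is inserted at a random position, the slate has density
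$$
\Phi^+(b)=\frac1N\sum_l\Phi(b_{-l})
$$
with respect to $P^N$. The context $x_t$ is independent of the slate and the past, so the selected index has conditional law $\nu_b$. Hence $(b,i)$ has density $\Phi(b_{-i})/N$ and is independent of the earlier outputs. It follows that $z_t=b_i$ has law $P$, that $b_{-i}$ has density $\Phi$, and that these two are independent of each other and of the earlier outputs. By induction, the outputs are i.i.d. from $P$.

To see that every item is shown, keep the backlog in $w$ slots and let each newcomer take the slot of the item shown. This chain is stationary with density $\Phi$. By Fubini's theorem, in almost every state each slot has a positive probability of being emptied at the next step. A stationary sequence of positive numbers has an infinite sum almost surely. By the conditional Borel–Cantelli lemma, each slot is emptied infinitely often.

In the FIFO version, the sequence of displayed classes has the same law as before, so it is i.i.d. from $p$. Given all classes and choices, the items are independent with laws $P(\cdot\mid\text{class})$, because the rule never looks beyond their classes. The outputs are thus i.i.d. from $P$. Each class is selected infinitely often, so every item is shown. ∎

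## D Proofs for Section 4

### D.1 Proposition 2

*Proof.* Let $\tau$ be uniform on $\{1,\dots,T\}$. Then $(z_\tau,x_\tau)$ couples the average displayed law with $\mu$. Gluing with a maximal coupling shows that $V$ is $1$-Lipschitz in total variation, which gives the first claim. For a ranking, the first $T$ displayed items and the first $T$ arrivals differ by at most $w$ replacements. The average displayed law is thus within $w/T$ of $P$. ∎

### D.2 Lemma 3

*Proof.* Let $\mathcal L_b(q)=\prod_{i=1}^Nq(b_i)$. By (1), $\Phi^+(b)=\int m\,\mathcal L_b\,\Pi\,dq$. The law of the slate is therefore the $b$-marginal of $m\cdot\mathbb Q$. For $g\in H$, integration by parts gives
$$
\sum_i\Phi(b_{-i})g(b_i)=\int\Pi\,\partial_g\mathcal L_b\,dq=-\int\mathcal L_b\,\partial_g\Pi\,dq .
$$
Since $\nabla\Pi=0$ almost everywhere on $\{\Pi=0\}$, we obtain
$$
\nu_b=\frac{\mathbb E_{\mathbb Q}[U\mid b]}{\mathbb E_{\mathbb Q}[m\mid b]}
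$$
as functionals on $H$. Conditional Jensen's inequality for the convex function $(u,m)\mapsto mF(u/m)$ completes the proof. ∎

## E Proofs for Section 5

### E.1 Proposition 4

*Proof.* With $\Phi\equiv1$, the reward is $\mathbb E\,V(\hat P_N)$, where $\hat P_N$ is the empirical law of $N$ samples from $P$.

Now run $\mathcal A$, fix a window of $N$ consecutive steps, and let $\tau$ be uniform in it. Condition on the $N$ items that arrive in the window. Then $x_\tau\sim\mu$, and each of these items is shown at $\tau$ with probability at most $1/N$. An older item is shown at $\tau$ with probability at most $w_0/N$. On that event, replace it by one of the $N$ arrivals, chosen so that each has total probability $1/N$. This yields a coupling of $\hat P_N$ and $\mu$. The average reward in the window is thus at most $\mathbb E\,V(\hat P_N)+w_0/N$. ∎

### E.2 Preliminaries for Theorem 5

Write $\bar D=D+1/p_*$, $\Lambda=\Lambda(\mathcal A)$ and $\lambda=\max\{\Lambda,\eta\}$. Note that $k\le1/p_*\le\bar D$. On $\mathbb R^k$ we use the dual norms
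$$
\|g\|^2=\sum_jp_jg_j^2,\qquad\|u\|_*^2=\sum_ju_j^2/p_j .
$$
Let $\mathbb B$ be the unit ball of $(H,\|\cdot\|)$. Let $\mathcal N(K,\rho)$ be the number of translates of $\rho\mathbb B$ needed to cover $K$.

We use three standard facts.

- **Volumes** [16]. For convex bodies $K_l$, the function $\mathrm{Vol}(\sum_l\theta_lK_l)$ of $\theta\ge0$ is a homogeneous polynomial whose degree is the dimension. By the Brunn–Minkowski inequality, it is log-concave.
- **Sudakov's inequality** [18]. If a finite set $E\subset\mathbb R^k$ is $\rho$-separated in Euclidean distance and $G$ is standard Gaussian, then $\mathbb E\max_{e\in E}\langle G,e\rangle\ge c_0\rho\sqrt{\log|E|}$.
- **Log-concave tails** [15]. A real log-concave random variable $X$ satisfies $\mathbb P\big(|X|>t\sqrt{\mathbb EX^2}\big)\le e^{1-t}$.

**Dual prices.** For a distribution $\nu$ on classes, Kantorovich duality gives
$$
V(\nu)=\inf_{f\in\mathbb R^k}\Big[\mathbb E\max_j\big(r(j,x)+f_j\big)-\nu(f)\Big].
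$$
Replacing $f_j$ by $\max\{f_j,\max_lf_l-1\}$ leaves the first term unchanged and cannot decrease $\nu(f)$. Adding a constant to $f$ changes nothing. We may therefore restrict to the compact set $\mathcal F=\{f\in H:\|f\|_\infty\le1\}$.

The convex function $c(f)=\mathbb E\max_j(r(j,x)+f_j)-V(p)$ has minimum $0$ on $\mathcal F$, attained at some $f_0$. For a linear functional $u$ on $H$, define
$$
h(u)=\max_{f\in\mathcal F}\big[u(f-f_0)-c(f)\big]\ge0 .
$$
Then
$$
V(p)-V(\nu)=h(\nu)+\nu(f_0). \tag{3}
$$

Let $L=\{f-f_0:f\in\mathcal F,\ c(f)\le\lambda\}$. This set is convex and compact and contains $0$. Let $\sigma(u)=\max_{g\in L}u(g)$. We have
$$
\sigma(u)\le h(u)+\lambda,\qquad\text{and}\qquad\sigma(u)\le\lambda\ \Longrightarrow\ h(u)\le\sigma(u). \tag{4}
$$
The first claim is immediate. For the second, any $f$ with $c(f)\le\lambda$ contributes at most $\sigma(u)$ to $h(u)$. If $c(f)>\lambda$, convexity gives $\frac{\lambda}{c(f)}(f-f_0)\in L$. Hence $u(f-f_0)\le c(f)$, and such an $f$ contributes at most $0$.

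### E.3 What the benchmark implies

Let $B(t)\in\mathbb Z_{\ge0}^k$ count the classes in the backlog of $\mathcal A$ after step $t$.

**Lemma 8.** $\limsup_T\frac1T\sum_{t\le T}\mathbb E\|B(t)\|_*\le2\bar D$.

*Proof.* The number of archived items still waiting is bounded and tends to $0$ almost surely, so we may omit those items. For an arrival $y_i$ of class $j$, let
$$
M_i=\sup_{n\ge0}\big[\#\{i'\in[i,i+n]:y_{i'}\text{ has class }j\}-2p_jn\big].
$$
A Bernoulli$(p_j)$ variable $I$ satisfies $\mathbb Ee^{I-2p_j}\le1$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(M_i>1+a)\le e^{-a}$, and so $\mathbb EM_i^2\le5$.

The quantity $B_j(t)^2$ is at most twice the number of pairs $i\le i'$ of waiting class-$j$ items. Item $y_i$ waits after exactly $d_i$ steps. At each of them it is the first member of at most $2p_jd_i+M_i$ such pairs. Hence, on every sample path,
$$
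\sum_{t\le T}\|B(t)\|_*^2\le\sum_{i\le T}\big(4d_i^2+2d_iM_i/p_*\big).
$$
By Cauchy–Schwarz, the expected time average has limit superior at most $4D^2+2\sqrt5D/p_*\le4\bar D^2$. Jensen's inequality gives the claim. ∎

**Lemma 9.** *For all $\rho>0$, $\ \log\mathcal N(L,\rho)\le C\lambda\bar D\log(2k)/\rho$.*

*Proof.* Fix $g_0\in H$, and let $E$ be a nonempty $(\rho/2)$-separated subset of $L\cap(g_0+\rho\mathbb B)$. Define
$$
\Gamma(n)=\mathbb E\max_{g\in E}\sum_{t\le n}g(y_t).
$$
We bound $\Gamma(n)$ from both sides.

*Upper bound.* Fix $n$, and let $s$ be uniform on $\{0,\dots,T-1\}$, independently of everything else. Let $\bar\nu$ be the conditional expectation of the empirical class law of $z_{s+1},\dots,z_{s+n}$, given $s$ and the whole natural feed.

The contexts are independent of this conditioning. The class and context at a uniform step of the window therefore form a coupling of $\bar\nu$ and $\mu$, even if $\mathcal A$ sees the future. Consequently, $\mathbb EV(\bar\nu)\ge\mathrm{Rew}(\mathcal A)-o(1)$ along a sequence $T\to\infty$.

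Since no item is removed,
$$
n\bar\nu=S+\beta,
$$
where $S$ counts the classes of $y_{s+1},\dots,y_{s+n}$ and $\beta$ is the conditional expectation of $B(s)-B(s+n)$. Telescoping gives $\mathbb E\beta\to0$, so $\mathbb E\bar\nu(g)\to0$ for each $g\in H$. Lemma 8 gives $\mathbb E\|\beta\|_*\le4\bar D+o(1)$. By (3) and (4), $\mathbb E\sigma(\bar\nu)\le2\lambda+o(1)$.

Using $\mathbb ES(g_0)=0$, we get
$$
\Gamma(n)=\mathbb E\max_{g\in E}S(g-g_0)\le n\,\mathbb E\big[\sigma(\bar\nu)-\bar\nu(g_0)\big]+\rho\,\mathbb E\|\beta\|_* .
$$
Letting $T\to\infty$ along the sequence yields
$$
\Gamma(n)\le2\lambda n+4\bar D\rho. \tag{5}
$$

*Lower bound.* Let $n\ge1/p_*$. The function $\Gamma$ is subadditive, and it is nondecreasing by Jensen's inequality. For an independent $n'\sim\mathrm{Poisson}(n)$, this gives
$$
2\Gamma(n)\ge\mathbb E\lceil n'/n\rceil\,\Gamma(n)\ge\mathbb E\,\Gamma(n')=\mathbb E\max_{g\in E}\sum_j\xi_jg_j ,
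$$
where the $\xi_j$ are independent centered Poisson variables with variances $np_j\ge1$. By Hölder's inequality,
$$
\mathbb E|\xi_j|\ge\frac{(\mathbb E\xi_j^2)^{3/2}}{(\mathbb E\xi_j^4)^{1/2}}\ge\frac{\sqrt{np_j}}2 .
$$

Let the fair sign $\varepsilon_j$ record whether $\xi_j$ lies in the upper or lower half of its distribution, with ties randomized. Then $\mathbb E[\xi_j\mid\varepsilon_j]=\varepsilon_j\,\mathbb E|\xi_j-\mathrm{med}\,\xi_j|$. The last expectation is at least $\frac12\mathbb E|\xi_j|$, because $\xi_j$ is centered.

The function $a\mapsto\mathbb E\max_g\sum_ja_j\varepsilon_jg_j$ is convex and even in each $a_j$, so it is nondecreasing in each $|a_j|$. Together with Jensen's inequality, this gives
$$
\Gamma(n)\ge\frac{\sqrt n}{8}\,\mathbb E\max_{g\in E}\sum_j\varepsilon_j\sqrt{p_j}\,g_j .
$$
By the same monotonicity, replacing the signs by standard Gaussians $G_j$ increases this expectation by a factor of at most $\mathbb E\max_j|G_j|\le\sqrt{2\log(2k)}$. Sudakov's inequality now gives
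$$
\Gamma(n)\ge c_0\,\rho\sqrt{n\log|E|/\log(2k)}. \tag{6}
$$

*Combining the bounds.* If $\rho\ge\lambda$, take $n=\lceil\bar D\rho/\lambda\rceil\ge1/p_*$. Then (5) and (6) imply
$$
\log|E|\le A_0/\rho,\qquad A_0=C\lambda\bar D\log(2k).
$$
If $\rho<\lambda$, the same inequality follows from the volume bound $|E|\le5^k$ and $k\le\bar D$.

Taking $E$ maximal, the part of $L$ in any ball of radius $\rho$ is covered by at most $e^{A_0/\rho}$ balls of radius $\rho/2$. Iterating down from a ball that contains $L$ gives $\log\mathcal N(L,\rho)\le\sum_{i\ge1}A_0/(2^i\rho)=A_0/\rho$. ∎

### E.4 A density with small score

**Lemma 10.** *Let $K\subset H$ be an origin-symmetric convex body with $\log\mathcal N(K,\rho)\le A/\rho$ for all $\rho>0$. Let $J=\lceil\log_2k\rceil$. There is an even convex function $\psi$ on $H$ such that:*

*(i) $|\psi(v+\tau g)-\psi(v)|\le|\tau|$ for all $v\in H$, $g\in K$ and $\tau\in\mathbb R$;*

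*(ii) under the density proportional to $e^{-\psi}$, $\ (\mathbb E\|v\|^2)^{1/2}\le6(J+1)^2A$.*

*Proof.* We first show that, for every symmetric convex body $M$ and all $\theta,\rho>0$,
$$
\mathrm{Vol}(M+\theta K)\le\mathcal N(K,\rho)\,\mathrm{Vol}\big(M+\theta(K\cap\rho\mathbb B)\big). \tag{7}
$$
Let $K'=K\cap(a+\rho\mathbb B)$ be a nonempty cell of a cover. The sets $M+\theta K'$ and $M-\theta K'$ have equal volume. Their Minkowski average lies in $M+\theta(K\cap\rho\mathbb B)$. By Brunn–Minkowski, the volume of this last set is at least that of $M+\theta K'$. Summing over cells proves (7).

Let $\rho_l=2^{1-l}A$ and $K_l=K\cap\rho_l\mathbb B$ for $0\le l\le J$. Since $\mathcal N(K,2A)<2$ and $K$ is symmetric, $K_0=K$. Define
$$
\phi(\theta)=\log\mathrm{Vol}\Big(\sum_{l=0}^J\theta_lK_l\Big),
$$
and consider the point $\theta_l=2^{l+1}(J+1)$.

For $l<J$, move the entire weight $\theta_l$ from $K_l$ to $K_{l+1}$. By (7) with $M=\sum_{i\ne l}\theta_iK_i$, this lowers $\phi$ by at most $A/\rho_{l+1}=2^l$. Concavity of $\phi$ then gives
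$$
\theta_l\big(\partial_l\phi-\partial_{l+1}\phi\big)\le2^l .
$$
All partial derivatives are nonnegative, and $\sum_l\theta_l\partial_l\phi=\dim H\le2^J$ by homogeneity. Hence $\theta_J\partial_J\phi\le2^J$. Adding these inequalities after dividing by $\theta_l$,
$$
\partial_0\phi\le\sum_{l=0}^J2^l/\theta_l=\tfrac12 .
$$
By concavity again, the body $W=\sum_l\theta_lK_l$ satisfies
$$
\mathrm{Vol}(W+\tau K)\le e^{\tau/2}\,\mathrm{Vol}(W)\quad(\tau\ge0).
$$
Also $W\subset4(J+1)^2A\,\mathbb B$, since $\theta_l\rho_l=4(J+1)A$.

Set $\psi(v)=\min\{\tau\ge0:v\in W+\tau K\}$. This function is even and convex and satisfies (i). We have $\int e^{-\psi}\ge\mathrm{Vol}(W)$, while
$$
\int_{\psi>\tau}e^{-\psi}\le\int_\tau^\infty e^{-t}\,\mathrm{Vol}(W+tK)\,dt\le2e^{-\tau/2}\,\mathrm{Vol}(W).
$$
Thus $\mathbb E\psi^2\le16$. Since $\|v\|\le4(J+1)^2A+2A\psi(v)$ and $J\ge1$, (ii) follows. ∎

### E.5 Theorem 5

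*Proof.* Let
$$
K=\frac8\lambda(L-L)+\mathbb B .
$$
Then $\mathcal N(K,\rho)\le\mathcal N(L,\lambda\rho/24)^2(1+6/\rho)^k$. By Lemma 9, the hypothesis of Lemma 10 holds with $A=C\bar D\log(2k)$, where we take $C\ge1$. Let $\psi$ be the resulting function, and let $\mathbb P_\psi$ be the corresponding law of $v$. Set
$$
R=6(J+1)^2A,\qquad\ell=\log(8ek/\eta),\qquad w=\lceil8\ell R\rceil .
$$
This $w$ obeys (2) and depends only on $D,k,p_*$ and $\eta$. It also satisfies $w\ge32$, $w\ge11\ell$ and $w\ge\log(2k)/p_*$.

**The density $\Pi$.** Let $\kappa_j=(\mathbb E_\psi v_j^2)^{1/2}$, so that $\|\kappa\|\le R$. Let $a_j=4\ell\kappa_j+a_0$, with $a_0$ chosen so that $\sum_jp_ja_j=w$. Since $4\ell R\le w/2$, we have $a_0\in[w/2,w]$ and $\|a\|\le3w/2$. Define the cutoff
$$
\chi(v)=\min\Big\{1,\Big(2-4\max_j|v_j|/a_j\Big)_+\Big\}.
$$
Let $\Pi$ be the density of $q=(a+v)/w$ when $v$ has density proportional to $\chi e^{-\psi}$. It is Lipschitz and compactly supported. On its support, $|v_j|\le a_j/2$, and so
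$$
q_j\ge\tfrac14,\qquad\|q\|\le\tfrac94 . \tag{8}
$$
If $\chi(v)<1$, then $|v_j|>\ell\kappa_j$ for some $j$. Each $v_j$ is log-concave under $\mathbb P_\psi$, so
$$
\delta:=\mathbb P_\psi(\chi<1)\le ke^{1-\ell}=\eta/8 .
$$
Let $\mathcal A^*$ be the FIFO balanced ranking given by (1).

**Reward.** By Proposition 1, $\mathbb E\nu_b(f_0)=0$. By (3) and Lemma 3,
$$
\Lambda(\mathcal A^*)=\mathbb E\,h(\nu_b)\le\mathbb E_{\mathbb Q}\big[m\,h(U/m)\big].
$$
Write $U=U_1+U_2$, where
$$
U_1(g)=\frac wN\,\partial_g\psi(v),\qquad U_2(g)=-\frac wN\,\frac{\partial_g\chi(v)}{\chi(v)} .
$$
By the definition of $h$,
$$
m\,h(U/m)\le m\,h(U_1/m)+\max_{f\in\mathcal F}|U_2(f-f_0)| .
$$

Consider the second term. We have $|\partial_g\chi|\le8\|g\|_\infty/w$, and $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. Since $\|f-f_0\|_\infty\le2$, the expectation of this term is at most
$$
\frac{16}{w}\cdot\frac{\delta}{1-\delta}\le\frac\eta8 .
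$$

Now consider the first term. Since $\frac8\lambda L\subset K$, Lemma 10(i) gives $\sigma(U_1)\le\lambda/8$. There are two cases.

- If $m\ge1/8$, then $\sigma(U_1/m)\le\lambda$, and (4) gives $m\,h(U_1/m)\le\sigma(U_1)\le\lambda/8$.
- If $m<1/8$, then $m\,h(U_1/m)\le\max_fU_1(f-f_0)\le2$, because $f-f_0\in2\mathbb B\subset2K$.

Given $q$, the variable $m$ is an average of $N$ independent terms with mean $1$, and these lie in $[0,4]$ by (8). Hoeffding's inequality gives $\mathbb Q(m<1/8)\le e^{-N/11}\le e^{-\ell}\le\eta/16$. Altogether,
$$
\Lambda(\mathcal A^*)\le\frac\lambda8+\frac\eta8+\frac\eta8\le\frac\lambda2 .
$$

**Delay.** Let $B^*$ count the classes in the backlog of $\mathcal A^*$ before step $t$. Counting from step $t$, let $T_{j,n}$ be the number of steps until class $j$ has been shown $n$ times. If $y_t$ has class $j$, then FIFO gives $d_t\le T_{j,B^*_j+1}$.

The displayed classes are i.i.d., so the increments of $T_{j,n}$ in $n$ are independent geometric variables. Each increment, multiplied by $p_j$, is stochastically at most $1+X$, with $X$ standard exponential. Since $\mathbb Ee^{(1+X-3)/2}=2/e<1$, the maximal inequality and a union bound show that
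$$
M=\max_j\sup_{n\ge0}\,(p_jT_{j,n}-3n)
$$
satisfies $\mathbb P(M>u)\le ke^{-u/2}$. Hence $(\mathbb EM^2)^{1/2}\le C\log(2k)$.

With $j$ the class of $y_t$, we now have
$$
d_t\le\frac{3B^*_j}{p_j}+\frac{3+M}{p_*} .
$$
This class is independent of $B^*$, and $B^*$ is a $\Pi$-mixture of multinomials. By (8),
$$
\mathbb E\Big(\frac{B^*_j}{p_j}\Big)^2=\sum_{i=1}^k\frac{\mathbb E(B^*_i)^2}{p_i}\le w^2\,\mathbb E\|q\|^2+w\sum_i\mathbb Eq_i\le6w^2+\frac w{p_*}.
$$
Since $w\ge\log(2k)/p_*$, we conclude that $(\mathbb Ed_t^2)^{1/2}\le Cw$ for every $t$. ∎

### E.6 Corollary 6

*Proof.* For each class-based reward $r$, Theorem 5 gives a balanced ranking, and all of these rankings have the same backlog. The joint law $\gamma_r$ of class and context under such a ranking does not depend on $t$. It satisfies
$$
\gamma_r(r)\ge\mathrm{Rew}(\mathcal A)-\eta/2\ge\gamma(r)-\eta/2 .
$$
Let $\mathcal C$ be the closed convex hull of the $\gamma_r$. The finite-dimensional minimax theorem gives
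$$
\min_{\gamma'\in\mathcal C}\mathrm{TV}(\gamma,\gamma')=\max_r\min_{\gamma'\in\mathcal C}(\gamma-\gamma')(r)\le\eta/2 .
$$
Some finite mixture of the $\gamma_r$ is therefore within $\eta$ of $\gamma$. Select one of the corresponding rankings at time $0$ with these mixture weights. The result is online and indistinguishable and obeys the same delay bound. ∎

### E.7 Proposition 7

*Proof.* By adjusting constants, assume that $J=\lfloor(\log_2N)/d\rfloor\ge1$. Take as classes the dyadic cubes of side $2^{-J}$. The space $H$ has an orthogonal basis of Haar functions $e_\alpha$. There are $2^d-1$ of them for each dyadic cube of level $l<J$, and each takes the values $\pm1$ on its cube and vanishes elsewhere.

Let $\Pi$ be the law of
$$
q=1+\sum_\alpha a_{l(\alpha)}\xi_\alpha e_\alpha,
$$
where the $\xi_\alpha$ are i.i.d. with density $\cos^2(\pi\xi/2)$ on $[-1,1]$ and $(2^d-1)\sum_la_l=1/2$. Then $q\ge1/2$. The negative scores $\zeta_\alpha=\pi\tan(\pi\xi_\alpha/2)$ are independent and centered, with variance $\pi^2$.

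Run Algorithm 1 with (1). Here $V(P)=1$, and $1-V(\nu_b)$ is the Wasserstein distance between $\nu_b$ and $\mu$. For a $1$-Lipschitz function $f$, let $f_\alpha$ be the average of $fe_\alpha$ over the cube of $e_\alpha$. Then $|f_\alpha|\le2^{-l(\alpha)}$, and $\sum_\alpha f_\alpha e_\alpha$ is uniformly within $2^{-J}$ of $f-\int f$.

Apply Kantorovich duality and Lemma 3 to the positively homogeneous function $F(u)=\sup_fu(\sum_\alpha f_\alpha e_\alpha)$. The shortfall is at most
$$
2^{-J}+\frac1N\,\mathbb E\sup_f\sum_\alpha\frac{f_\alpha\zeta_\alpha}{a_{l(\alpha)}} .
$$

For $d\ge2$, take $a_l$ proportional to $2^{(l-J)/2}$. The expectation is
$$
O_d\Big(\sum_{l<J}2^{l(d-1)}2^{(J-l)/2}\Big)=O_d\big(2^{J(d-1)}\big).
$$
The shortfall is therefore $O_d(2^{-J})=O_d(w^{-1/d})$.

For $d=1$, take $a_l=1/(2J)$. Integration by parts gives $f_\alpha=-\int f'\Delta_\alpha$, where $\Delta_\alpha(u)=2^{l(\alpha)}\int_0^ue_\alpha$. We have $|\Delta_\alpha|\le1/2$, and at each $u$ at most $J$ of these functions are nonzero. Hence
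$$
\mathbb E\sup_f\sum_\alpha f_\alpha\zeta_\alpha\le\int_0^1\mathbb E\Big|\sum_\alpha\zeta_\alpha\Delta_\alpha(u)\Big|\,du\le\frac{\pi\sqrt J}2 .
$$
The shortfall is at most $2^{-J}+\pi J^{3/2}/N=O(w^{-1}\log^{3/2}w)$. ∎
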